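# Approximate dominating sets for the ordered anti-Weber problem: a threshold at the factor two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ordered anti-Weber problem places an obnoxious facility so as to maximize a nonnegative combination of its sorted distances to $n$ sites. We ask how many locations must be listed, before the coefficients are known, so that one of them is always within a factor $\alpha$ of optimal. For equally weighted sites, any fixed norm in $\mathbb R^2$ and any fixed polygonal region, the worst-case number is $n^{1-\Theta(1/\log\log n)}$ for each fixed $1<\alpha<2$. For each fixed $\alpha>2$ it is $O(n^{1-\delta})$ for some $\delta>0$, and its exponent lies between constant multiples of $1/\alpha^2$ and $(\log\alpha)/\alpha^2$. With arbitrary site weights, $\Omega(n/\log n)$ locations may be needed for every fixed $\alpha$.

*Keywords:* Location theory; Obnoxious facilities; Ordered anti-Weber problem; Finite dominating sets; Approximation

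## 1. Introduction

Those affected by an undesirable facility may agree that it should be far from the population and still disagree on what this means. One looks at the nearest inhabitant, another at the median distance, and a third at the most exposed tenth of the population. It is then useful to have a short list of locations that contains a good one whichever criterion is adopted.

Saameño Rodríguez et al. [16] united such criteria in one objective, a nonnegative combination of the sorted Euclidean distances to $n$ sites. Guerrero García et al. [8] extended it to arbitrary norms as the ordered anti-Weber problem. They described a dominating set, that is, a set containing an optimum for every criterion. For several common norms and a polygon with $m$ vertices, it has $O(mn^2+n^4)$ points. Lozano et al. [13] treated strictly convex norms whose bisectors meet boundedly often. Puerto and Rodríguez-Chía [14] gave lower bounds on exact dominating sets for the ordered $p$-median problem on networks.

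Of the nineteen candidate points in the example of [8], one happens to be optimal for every criterion. This suggests asking how few points suffice in general when a loss of a factor $\alpha>1$ is accepted. For equally weighted sites a Lipschitz argument gives $O(n)$, so the question is how far below $n$ one can go.

Such lists have been studied for minimization problems. Gupta et al. [9] call them portfolios. As they explain, results of Goel and Meyerson [6] and of Chakrabarty and Swamy [3] give $(1+\varepsilon)$-approximate portfolios for $n$-dimensional cost vectors, of size $O(\varepsilon^{-1}\log n)$ for top-$k$ norms and $n^{O(1/\varepsilon)}$ for ordered norms. Gupta et al. also prove a lower bound of $n^{\Omega(1/\log\log n)}$ for ordered norms over arbitrary sets of vectors. Han et al. [10] approximate several centrum objectives with one desirable facility. All these results concern monotone coefficients and do not apply to the maximization considered here.

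In this paper we treat equally weighted sites in a fixed polygon under any fixed norm. We find the worst-case length of the list for $1<\alpha<2$, up to the constant in the exponent's $1/\log\log n$ term, and prove that it falls by a power of $n$ for every $\alpha>2$. We also determine the order of the best guarantee for a single location.

## 2. The problem statement and main result

Fix a norm $\|\cdot\|$ in $\mathbb R^2$ and a polygon $S$, meaning a connected finite union of closed nondegenerate triangles. The sites $P_1,\dots,P_n$ are arbitrary points of the plane, possibly repeated. Except in Proposition 2 they have equal weights.

Let $r_1(x)\le\dots\le r_n(x)$ be the sorted distances from $x$ to the sites. Each $r_j$ is 1-Lipschitz. A *criterion* is a nonzero vector $k\ge0$, and we put
$$f_k(x)=\sum_{j=1}^n k_jr_j(x),\qquad v_k=\max_{x\in S}f_k(x).$$

A finite set $C\subseteq S$ is *$\alpha$-dominating* if $\max_Cf_k\ge v_k/\alpha$ for every criterion $k$. Let $\tau_\alpha(n)$ be the least integer such that every collection of $n$ sites has an $\alpha$-dominating set of at most that size. It is nondecreasing in $n$, since very distant sites can be added to any instance.

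**Example 1.** In Table 1 of [8], the point $(-12,0)$ maximizes each of $r_1,\dots,r_4$. It therefore forms a 1-dominating set.

**Theorem 1.** *Fix the norm, the polygon and $\alpha$. For all sufficiently large $n$:*

- *If $1<\alpha<2$, then $n^{1-c_1/\log\log n}\le\tau_\alpha(n)\le n^{1-c_2/\log\log n}$, where $c_1,c_2>0$ do not depend on $n$.*
- *If $\alpha>2$, then $\tau_\alpha(n)\le n^{1-\delta}$, where $\delta>0$ depends only on $\alpha$.*
- *If $\alpha>2$, then $n^{c_3/\alpha^2}\le\tau_\alpha(n)\le n^{c_4(\log\alpha)/\alpha^2}$, where $c_3,c_4>0$ are absolute constants.*

The upper bounds are proved in Section 3 and the lower bounds in Section 4. We do not decide whether a power of $n$ can be saved at exactly $\alpha=2$.

Write $B(x,r)$ for the closed ball, and normalize area so that $B(x,r)$ has area $r^2$. Let $D$ be the diameter of $S$. Shrinking a triangle of $S$ towards one of its points shows that
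$$\operatorname{area}(S\cap B(x,r))\ge\kappa r^2\qquad(x\in S,\ 0<r\le D)\tag{1}$$
for some $\kappa>0$. Dilating the whole instance changes neither $\kappa$ nor any approximation ratio.

A *$\lambda$-net* of a set is a maximal subset with mutual distances at least $\lambda$. Every point of the set is within $\lambda$ of the net, and a ball of radius $r$ contains at most $(2r/\lambda+1)^2$ net points. By (1), for $\lambda\le2D$ a $\lambda$-net of a subset of $S$ has $O(\operatorname{area}(S)/\lambda^2)$ points.

## 3. The approximate dominating sets

Throughout this section $n$ is large and $\sum_jk_j=1$, so $f_k$ is 1-Lipschitz. Dilate the instance so that $S$ has area $n$. Then $D=\Theta(\sqrt n)$, and comparing areas gives $v_k\ge\max_Sr_1\ge1$.

Fix $\varepsilon\le1/10$ with $1/\varepsilon$ a positive integer. Implied constants may depend on $\varepsilon$, the norm and the shape of $S$. Let $G$ be an $\varepsilon$-net of $S$, so $|G|=O(n)$. Let $x_k$ maximize $f_k$ over $G$. Then $f_k(x_k)\ge v_k-\varepsilon\ge(1-\varepsilon)v_k$, which is the linear bound mentioned above.

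To improve it, we divide the radii geometrically, as Birgé [2] does for decreasing densities. Let $N(y,r)$ count the sites in $B(y,r)$, and put
$$\rho_t=\varepsilon(1+\varepsilon)^{t-1},\qquad d_t=\rho_t-\rho_{t-1},\qquad N_t(y)=N(y,\rho_t).$$
Let $L=\Theta(\log n)$ be the least integer with $d_L\ge D$.

We say that $y$ *covers* $x$ at scale $t\ge1$ if $N_{t-1}(y)\le N_t(x)$. At each scale, one of any two points covers the other. If $\|x-y\|\le d_u$, then $y$ covers $x$ at every scale $t\ge u$.

For a criterion $k$, let $K(j)=\sum_{i>j}k_i$, and define the *mass* of scale $t\ge1$ as
$$\phi_t=d_tK(N_t(x_k))/v_k.$$

**Lemma 1.** *We have $1-3\varepsilon\le\sum_t\phi_t\le1$. If $y$ covers $x_k$ at scales of total mass $\omega$, then $f_k(y)\ge\omega v_k/(1+\varepsilon)$.*

**Proof.** Since $r_i(y)>r$ exactly when $N(y,r)<i$,
$$f_k(y)=\int_0^\infty K(N(y,r))\,dr.\tag{2}$$
The integrand is nonincreasing and at most 1. Hence
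$$v_k\sum_t\phi_t\le f_k(x_k)\le\varepsilon+(1+\varepsilon)v_k\sum_t\phi_t.$$
The first claim follows from $v_k-\varepsilon\le f_k(x_k)\le v_k$ and $v_k\ge1$. If $y$ covers $x_k$ at $t$, then the interval $(\rho_{t-2},\rho_{t-1}]$ contributes at least $v_k\phi_t/(1+\varepsilon)$ to (2). □

The next lemma is a version of the classical greedy bound for domination in tournaments; see [1] for majority tournaments. The *overlap* of two nonnegative vectors is $\sum_t\min(\psi_t,\psi'_t)$.

**Lemma 2.** *Let $\varnothing\ne X\subseteq G$. Let $\Psi$ be a nonempty finite set of nonnegative vectors indexed by scales, each with sum at least $\eta$. Suppose that every subfamily with pairwise overlaps below $\eta$ has at most $a$ members. Then there is $Y\subseteq X$ with $|Y|\le1+2a\log(|X||\Psi|)$ such that, for each $(x,\psi)\in X\times\Psi$, some $y\in Y$ covers $x$ at scales of total $\psi$-mass at least $\eta/2$.*

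**Proof.** On $X\times\Psi$, draw an arc from $(y,\psi')$ to $(x,\psi)$ if $y$ covers $x$ at scales of $\psi$-mass at least $\eta/2$. Every vertex has a loop. Two vertices whose vectors have overlap at least $\eta$ are joined in some direction, because at each scale one point covers the other. The underlying simple graph therefore has independence number at most $a$.

By Turán's theorem, any $V$ vertices span at least $V(V/a-1)/2$ edges. So one of them has arcs to at least $V/(2a)$ of them, counting itself. Put its point in $Y$, delete the vertices it reaches, and repeat. □

We now separate fine scales from coarse ones by the shifting idea of [11]. For a constant integer $A\ge2$, put
$$\ell_0=\lfloor L/A^{1/\varepsilon}\rfloor,\qquad\Lambda=\{A^i\ell_0:0\le i<1/\varepsilon\}.$$
For $\ell\in\Lambda$, use a $d_{A\ell}/2$-net to partition $G$ into $O(n(1+\varepsilon)^{-2A\ell})$ sets of diameter at most $d_{A\ell}$, called *$\ell$-cells*. Points of one cell cover each other at all scales above $A\ell$.

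**Lemma 3.** *Every criterion has an $\ell\in\Lambda$ with*
$$\sum_{\ell<t\le A\ell}\phi_t\le\varepsilon.\tag{3}$$
*If $(1+\varepsilon)^{2A}\ge e^{\beta+1}$, then selecting at most $e^{\beta\ell}$ points from each $\ell$-cell, for all $\ell\in\Lambda$, gives at most $n^{1-\delta}$ points, where $\delta=\delta(\varepsilon,A)>0$.*

**Proof.** The $1/\varepsilon$ ranges in (3) are disjoint, and the total mass is at most 1. The number of selected points is $O(ne^{-\ell_0})$, and $L\sim\log n/(2\log(1+\varepsilon))$. □

**Theorem 2.** *For every fixed $\alpha>2$ and all large $n$, $\tau_\alpha(n)\le n^{1-\delta}$ with $\delta=\delta(\alpha)>0$.*

**Proof.** For $\ell\in\Lambda$, consider the vectors $(\psi_1,\dots,\psi_\ell)$ of nonnegative multiples of $\varepsilon/\ell$ with sum at most 1. There are at most $2^{(1+1/\varepsilon)\ell}$ of them. For each such $\psi$ and each $\ell$-cell $X$, apply Lemma 2 with $\Psi=\{\psi\}$, $a=1$ and $\eta=\sum_t\psi_t$. Each application selects $O(\log n)$ points. Thus Lemma 3 applies with $\beta=1+1/\varepsilon$ and a suitable $A$.

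Given $k$, choose $\ell$ satisfying (3). Round $\phi_1,\dots,\phi_\ell$ down to such a vector $\psi$, losing at most $\varepsilon$. Some selected point in the cell of $x_k$ covers $x_k$ at scales carrying half of $\psi$, and also at all scales above $A\ell$. The covered mass is at least $(1-5\varepsilon)/2$. By Lemma 1 the ratio is at most $2(1+\varepsilon)/(1-5\varepsilon)$, which is below $\alpha$ for small $\varepsilon$. □

For large $\alpha$ the cells can be dispensed with. The count below resembles the one for cover-free families [5].

**Theorem 3.** *There is an absolute constant $c_4$ such that $\tau_\alpha(n)\le n^{c_4(\log\alpha)/\alpha^2}$ for every fixed $\alpha>2$ and all large $n$.*

**Proof.** By Theorem 2 we may assume $\alpha\ge20$. Take $\varepsilon=0.1$ and $\eta=3/\alpha\le0.15$. Let $\Psi$ consist of the vectors of $L$ nonnegative multiples of $1/(10L)$ with sum in $[0.6,1]$. Then $|\Psi|\le2^{11L}$.

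All points of $S$ cover each other at scales $t\ge L$, so we may merge the masses of these scales into coordinate $L$. Rounding down then takes $\phi$ into $\Psi$. Since $\eta/2.2\ge1/\alpha$, Lemmas 1 and 2 with $X=G$ give an $\alpha$-dominating set of size $O(aL)$. Here $a$ is the size of a largest subfamily of $\Psi$ with pairwise overlaps below $\eta$. Fix such a subfamily.

Call a coordinate *light* if it is at most $u=1/(25\eta L)$. Suppose that $a'$ members have light mass at least $0.3$, and let $\sigma$ be the sum of their light parts. The product of two light coordinates is at most $u$ times their minimum. By Cauchy–Schwarz,
$$(0.3a')^2/L\le\sum_t\sigma_t^2\le u(a'+\eta a'^2).$$
This gives $a'\le1/\eta$.

Every other member has mass at least $0.3$ on at most $25\eta L$ coordinates. Put $s=\lceil200\eta^2L\rceil$. Some set of at most $s$ coordinates then carries mass at least $\min(0.3,2.4\eta)\ge2\eta$. Rounding these coordinates down to multiples of $\eta/s$ loses at most $\eta$. So the member is coordinatewise at least a vector made of exactly $s$ units of size $\eta/s$. Two members cannot share this vector, since their overlap would be at least $\eta$. Therefore
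$$a\le\frac1\eta+\binom{L+s}{s}\le\exp\big(O(\eta^2L\log(1/\eta))\big)$$
for large $n$, with an absolute implied constant. □

Below the factor 2 we must cover almost all the mass. We do this by recording approximate values of $N_t(x_k)$, which is expensive only when an annulus around $x_k$ is nearly empty. Put $\Delta_t(x)=N_t(x)-N_{t-1}(x)$. Call a scale $1\le t\le L$ *thin* at $x$ if $\Delta_t(x)<\theta N_t(x)$.

The following lemma is a discrete relative of the dimension bounds for mean porous sets [12]. Its proof uses shifted grids as in [4].

**Lemma 4.** *There are constants $0<\theta<1$ and $c>0$ such that, for all $E,p\ge1$, only $O(nE^2e^{-cp})$ points $x\in G$ have $r_1(x)\le E$ and at least $p$ thin scales.*

**Proof.** For $j\in\{0,1,2\}$ and $i\in\mathbb Z$, let $\mathcal Q_{j,i}$ be the grid of half-open squares with lines at $4^i(\mathbb Z+j/3)$ in both coordinates. For fixed $j$ these grids are nested. A ball of width less than $4^i/3$ in both coordinates meets at most one horizontal and one vertical line of the three grids of level $i$. It therefore lies in a square of one of them.

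For each scale $t$, let $i(t)$ be the least $i$ for which balls of radius $\rho_t$ have such widths. Each level arises from $O(1)$ scales. Since $d_t/\rho_t$ is constant, there is a constant integer $g\ge1$ such that $B(x,\rho_t)\setminus B(x,\rho_{t-1})$ always contains a square of each $\mathcal Q_{j,i(t)-g}$.

Regard the $M=16^g$ subsquares $g$ levels below a square $Q$ as its children. The value of $j$ and the level modulo $g$ define $3g$ hierarchies. Truncate each just outside the levels $i(1),\dots,i(L)$, and keep only the roots that meet $S$. Each hierarchy has $O(1)$ roots, leaves of side $\Theta(1)$, and depth $H$ with $M^H=O(n)$.

Let $\mu(Q)$ count the sites in $Q$. Call $Q$ *unbalanced* if some child has fewer than $\theta\mu(Q)$ sites. If $t$ is thin at $x$, then the square of level $i(t)$ containing $B(x,\rho_t)$ is unbalanced. As $N_t(x)>0$, it contains every nearest site to $x$. Thus, if $x$ has $p$ thin scales, its nearest site lies in a leaf with $\Omega(p)$ unbalanced ancestors in one hierarchy.

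For a square with $\mu(Q)>0$, put $\zeta(Q)=\sum_{Q'}\sqrt{\mu(Q')/\mu(Q)}$, summing over its children. Then $\zeta(Q)\le\sqrt M$. Choose $\theta$ so small that $\sqrt{M-1}+\sqrt\theta=e^{-\gamma}\sqrt M$ with $\gamma>0$. Unbalanced squares then satisfy $\zeta(Q)\le e^{-\gamma}\sqrt M$.

Descend at random from a root, moving from $Q$ to $Q'$ with probability $\sqrt{\mu(Q')/\mu(Q)}/\zeta(Q)$. A leaf that contains a site and has at least $p'$ unbalanced ancestors is reached with probability at least
$$n^{-1/2}M^{-H/2}e^{\gamma p'}=\Omega(e^{\gamma p'}/n).$$
So there are $O(ne^{-\gamma p'})$ such leaves. Each is within distance $E$ of $O(E^2)$ points of $G$. □

From now on put
$$E=\exp(\ell_0/\log L),\qquad p=\lceil(3/c)\log E\rceil.$$
Call $x\in G$ *exceptional* if it is counted in Lemma 4, or if $N_t(x)>E\rho_t^2$ for some $1\le t\le L$. Since $\sum_{x\in G}N_t(x)=O(n\rho_t^2)$, there are $O(nL/E)$ exceptional points.

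**Lemma 5.** *Suppose that $v_k<E$ and that $x_k$ is not exceptional. For $\ell\in\Lambda$, let $T=\{t\le\ell:\phi_t\ge\varepsilon/L\}$. Then*
$$\sum_{t\in T}\log\frac{N_t(x_k)+1}{\Delta_t(x_k)+1}=O(\ell),$$
*with a constant independent of $A$.*

**Proof.** We omit the argument $x_k$. Scales that are not thin contribute at most $\ell\log(1/\theta)$. There are fewer than $p$ thin scales, because $r_1(x_k)\le v_k<E$.

Let $t\le\ell$. Suppose that $\lambda<d_t/4$ and that every ball of radius $\lambda$ centered in $S$ contains at least $J$ sites. We claim that
$$\Delta_t=\Omega(J\rho_t^2/\lambda^2).\tag{4}$$
Indeed, $\ell\le L/2$ gives $\rho_t\le D/2$. By connectedness, some $z\in S$ is at distance $(\rho_{t-1}+\rho_t)/2$ from $x_k$. By (1), a $3\lambda$-net of $S\cap B(z,d_t/4)$ has $\Omega(\rho_t^2/\lambda^2)$ points. The balls of radius $\lambda$ about them are disjoint and lie in the annulus counted by $\Delta_t$. This proves (4).

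Put $\sigma_t=(N_t+1)/\rho_t^2$. Since $r_1\le v_k<E$ on $S$, we may take $\lambda=E$ and $J=1$ in (4). Hence
$$\Delta_t+1=\Omega(\rho_t^2/E^2),\tag{5}$$
which is also trivially true when $E\ge d_t/4$. Together with $N_t\le E\rho_t^2$, this gives $|\log\sigma_t|=O(\log E)$.

Now let $s\in T$, so that $K(N_s)>v_k/(L\rho_s)$. For every $y\in S$, formula (2) gives
$$K(N(y,L\rho_s))\le\frac{f_k(y)}{L\rho_s}<K(N_s).$$
Thus every ball of radius $L\rho_s$ centered in $S$ contains at least $N_s+1$ sites. Choose $h=O(\log L)$ so that $L\rho_{t-h}<d_t/4$ for all $t$. For $s\in T$ with $s\le t-h$, (4) yields
$$\log\frac{N_t+1}{\Delta_t+1}\le\log\sigma_t-\log\sigma_s+O(\log L).\tag{6}$$

List the thin scales of $T$ as $t_1<t_2<\cdots$. By (5), each of the first $h$ contributes $O(\log E)$. For $i>h$, apply (6) with $t=t_i$ and $s=t_{i-h}$. The sum telescopes, leaving at most $2h$ terms $\pm\log\sigma_t$. The thin scales therefore contribute
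$$O(h\log E+p\log L)=O(\log E\log L)=O(\ell_0).\qquad\square$$

**Theorem 4.** *For every fixed $\alpha>1$, $\tau_\alpha(n)\le n^{1-\Omega(1/\log\log n)}$.*

**Proof.** Select all exceptional points and an $\varepsilon E$-net of $S$. These $O(nL/E)$ points achieve the ratio $1/(1-\varepsilon)$ whenever $x_k$ is exceptional or $v_k\ge E$.

For any other criterion, choose $\ell$ satisfying (3) and take $T$ as in Lemma 5. For $t\in T$, choose an integer $m_t\in[N_{t-1}(x_k),N_t(x_k)]$ divisible by the largest power of two not exceeding $\Delta_t(x_k)+1$. Call $(T,(m_t)_{t\in T})$ the *signature* of $k$.

The binary expansion of $m_t$ is a word of length at most
$$2+\log_2\frac{N_t(x_k)+1}{\Delta_t(x_k)+1},$$
followed by zeros. By Lemma 5 these words have total length $O(\ell)$. The full lengths of the expansions form a nondecreasing sequence bounded by $1+\log_2(E\rho_\ell^2)=O(\ell)$. There are thus $e^{O(\ell)}$ choices for $T$, for the words and for the lengths. All signatures consequently belong to a list of size at most $e^{\beta\ell}$, with $\beta$ independent of $A$. Now fix $A$ as Lemma 3 requires.

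For each $\ell$-cell and each listed signature, select one point $y$ of the cell with $N_{t-1}(y)\le m_t$ for all $t\in T$, if there is one. This adds at most $n^{1-\delta}$ points.

The point $x_k$ satisfies the inequalities of its own signature, so some $y$ was selected for that signature in its cell. This point covers $x_k$ on $T$ and above $A\ell$. The remaining scales have mass at most $2\varepsilon$. By Lemma 1 the ratio is at most $(1+\varepsilon)/(1-5\varepsilon)$, which is below $\alpha$ for small $\varepsilon$. Finally, $nL/E=n^{1-\Omega(1/\log\log n)}$. □

## 4. Instances that need many candidate points

Both constructions begin in the same way. Given $R>0$ and a finite set $Z$ of at least two words, choose centers $c_z\in S$ for $z\in Z$ successively, each as far as possible from the earlier ones [7]. Dilate so that their least mutual distance is $2R$.

Partition $S$ into the Voronoi regions $V_z$, breaking ties arbitrarily. Then $V_z\subseteq B(c_z,2R)$. The sites assigned to $z$ will lie in $V_z\cup B(c_z,R)$, and hence at distance at least $R$ from every other center.

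We shall give each $z$ an objective $f_z$ of the form $f_k$ such that $f_z<f_z(c_z)/\alpha$ outside $V_z$. Every $\alpha$-dominating set must then have at least $|Z|$ points.

**Theorem 5.** *For every fixed $1<\alpha<2$, $\tau_\alpha(n)\ge n^{1-O(1/\log\log n)}$.*

**Proof.** Fix a positive integer $b$ with $1/2+3/b\le1/\alpha$. For a positive integer $h$, put
$$g=2b^h,\qquad s=gh,\qquad R=b^s,$$
and let $q>52hR^2$ be a power of two.

*The words.* Evaluate the polynomials of degree less than $s/b$ over $\mathbb F_q$ at $s/2$ fixed points [15]. Label the symbols $0,\dots,q-1$, and append to each word its complement, obtained by replacing each symbol $a$ with $q-1-a$. This gives a set $Z$ of $q^{s/b}$ words of length $s$. Distinct polynomials agree at fewer than $s/b$ points, so
$$\#\{t:z'_t\le z_t\}<s/2+s/b\qquad(z'\ne z).\tag{7}$$

*The sites.* Divide the positions into $g$ groups, writing $t=(u-1)h+i$ with $1\le u\le g$ and $1\le i\le h$. Put
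$$U_u=q^{2(u-1)},\qquad a_t(z)=(i-1)q+z_t,\qquad j_t(z)=(a_t(z)+1)U_u.$$
For each group $u$, assign the following sites to $z$:

- On a ray from $c_z$, place $hqU_u$ sites at the distances $b^{(u-1)h},b^{(u-1)h+1},\dots,b^{uh}$. Do this so that exactly $a_t(z)U_u$ of them are within distance $b^{t-1}$, for every $t$ in the group. This is possible because $a_t(z)$ increases within the group and is less than $hq$.
- Place $hqU_u$ sites at each point of a 1-net of $\{y\in V_z:\|y-c_z\|\ge b^{uh}\}$.

Group $u$ assigns to $z$ at most $hqU_u(1+(4R+1)^2)<U_{u+1}/2$ sites. By induction, the groups before $u$ assign fewer than $U_u$. The total number of sites is therefore less than
$$|Z|q^{2g}=|Z|^{1+2b/h}.$$

*The objectives.* Let $f_z=\sum_{t=1}^sb^{-t}r_{j_t(z)}$. The sites at distance less than $b^t$ from $c_z$ are $a_t(z)U_u$ sites of group $u$ and fewer than $U_u$ sites of earlier groups. Hence $r_{j_t(z)}(c_z)\ge b^t$, and $f_z(c_z)\ge s$.

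Let $z'\ne z$. At least $iqU_u\ge j_t(z)$ sites lie within $b^t$ of $c_{z'}$. If $z'_t>z_t$, at least $j_t(z)$ lie within $b^{t-1}$.

Take $y\in V_{z'}$ and put $d=\|y-c_{z'}\|$. If $d\ge b^{uh}$, the net of group $u$ gives $r_{j_t(z)}(y)\le1$. Otherwise we use the Lipschitz property. In both cases
$$b^{-t}r_{j_t(z)}(y)\le\mathbf 1[z'_t\le z_t]+1/b+e_t,$$
where $e_t=d/b^t$ if $d<b^{uh}$ and $e_t=0$ otherwise. The nonzero $e_t$ are distinct terms of a geometric progression of ratio $1/b$, and each is less than $b^{h-1}$. Their sum is at most $2b^{h-1}\le s/b$. By (7),
$$f_z(y)<s(1/2+3/b)\le s/\alpha.$$

*The parameters.* Given a large $n$, take the largest $h$ with $s\le(\log n)^{1/3}$, so $h=\Theta(\log\log n)$. Take the largest power of two $q$ with $q^{s/b+2g}\le n$. Then $\log q\ge s^2/3-1$, which ensures $q>52hR^2$. The instance has at most $n$ sites, and maximality of $q$ gives $n\le2^{3s}|Z|^{1+2b/h}$. Thus $|Z|\ge n^{1-O(1/\log\log n)}$. □

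In the second construction the words specify radii rather than ranks. For $\lambda\le R$, form a *punctured $\lambda$-net* of $V_z$ by taking a $\lambda$-net containing $c_z$ and moving that point a distance $\lambda$. No resulting point is closer than $\lambda$ to $c_z$, and every point of $V_z$ is within $2\lambda$ of one.

**Theorem 6.** *There is an absolute constant $c_3>0$ such that $\tau_\alpha(n)\ge n^{c_3/\alpha^2}$ for every fixed $\alpha>1$ and all large $n$.*

**Proof.** For integers $m\ge q\ge7$, there is a set $Z\subseteq\{1,\dots,q\}^m$ of $\lceil e^{m/q}\rceil$ words with
$$\sum_{i=1}^m2^{-|z_i-z'_i|}<7m/q\qquad(z\ne z').\tag{8}$$
To see this, fix $z$ and choose $z'$ uniformly. The summands $X_i$ are independent, lie in $[0,1]$, and have mean at most $3/q$. So $\mathbb Ee^{X_i}\le e^{6/q}$, and by Markov's inequality (8) fails with probability at most $e^{-m/q}$. Greedy selection gives $Z$.

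Take $q=\lceil14\alpha\rceil$, $s=2qm$ and $R=2^s$. Put
$$T_z=\{2q(i-1)+z_i:1\le i\le m\},\qquad\lambda_t(z)=2^{t-\operatorname{dist}(t,T_z)}.$$
For $1\le t\le s$, layer $t$ places $200^t$ sites at each point of a punctured $\lambda_t(z)$-net of each $V_z$. As $\lambda_t(z)\ge2^{-s}$, there are $e^{O(qm)}$ sites in all, with an absolute implied constant. Let
$$f_z=\sum_{t\in T_z}2^{-t}r_{200^t}.$$

Fix $t\in T_z$. We have $\lambda_{t'}(z)\ge2^t$ for $t'\ge t$, and $\lambda_{t'}(z)\ge2^{2t'-t}$ for $t'<t$. The number of sites at distance less than $2^t$ from $c_z$ is thus at most
$$\sum_{t'<t}9\cdot16^{t-t'}200^{t'}<200^t.$$
It follows that $f_z(c_z)\ge m$.

For $y\in V_{z'}$ we have $r_{200^t}(y)\le2\lambda_t(z')$. The $i$th element of $T_z$ is at distance $|z_i-z'_i|$ from $T_{z'}$. So, for $z'\ne z$, (8) gives $f_z(y)<14m/q\le m/\alpha$. Taking $m$ to be a sufficiently small constant multiple of $(\log n)/q$, rounded down, proves the theorem. □

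Theorems 2–6 together prove Theorem 1.

Note that both lower bounds persist for criteria with coefficients in $\{0,1\}$, the kind tabulated in [8]. Replace each site by $R$ copies, and express each integer coefficient of $Rf_z$ by selecting that many of the corresponding $R$ ranks. The extra factor $R$ in the number of sites is absorbed in both estimates. The sites can also be made distinct by a small perturbation, since each of the finitely many comparisons holds with a positive margin.

## 5. Two particular cases: a single location and unequal weights

We first measure how far the situation of Example 1 can fail.

**Proposition 1.** *For equally weighted sites in a fixed polygon and norm, some single point is $O(n^{1/4})$-dominating. This order is best possible.*

**Proof.** Dilate $S$ to area $n$. Put $R_j=\max_Sr_j$ and $a=R_1\ge1$. A point $x$ is $\alpha$-dominating exactly when $r_j(x)\ge R_j/\alpha$ for all $j$. By the Lipschitz property, a maximizer of $r_1$ achieves the ratio $1+D/a$.

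We find a second point by the Vitali covering argument. Consider all balls $B(x,\sqrt j/3)$ with $x\in S$ that contain at least $j$ sites. Select a disjoint subfamily greedily, in order of decreasing radius. Its total area is at most $n/9$. The doubled balls cover all the centers and have total area at most $4n/9$. Hence some $x\in S$ satisfies $r_j(x)>\sqrt j/3$ for every $j$.

If $R_j>2D$, then $r_j(x)\ge R_j/2$. If $2a<R_j\le2D$, let $y$ attain $R_j$. The set $S\cap B(y,R_j/2)$ is covered by balls of radius $a$ about fewer than $j$ sites, so (1) gives $R_j=O(a\sqrt j)$. The same estimate is trivial if $R_j\le2a$. Thus $x$ achieves the ratio $O(a)$, and the better of the two points achieves $O(\sqrt D)=O(n^{1/4})$.

For the lower bound, fix $o\in S$. For a large constant $\lambda$, a $\lambda$-net of $S\setminus B(o,n^{1/4})$ has fewer than $n/2$ points. Put one site at each, and put the remaining sites at a single point at distance $n^{1/4}$ from $o$. With $j=\lceil n/2\rceil$, we have $R_1\ge n^{1/4}$ and $R_j\ge D/2-n^{1/4}$. But $r_1\le\lambda$ on $S$ outside the ball, and $r_j\le2n^{1/4}$ inside it. □

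The model of [8] also allows positive site weights $w_i$, in which case $r_j(x)$ is the $j$th smallest of the numbers $w_i\|x-P_i\|$. With unrestricted weights no power of $n$ can be saved.

**Proposition 2.** *For every fixed $\alpha>1$, there are weighted instances with $n$ sites in which every $\alpha$-dominating set has $\Omega(n/\log n)$ points.*

**Proof.** Fix an integer $q>16\alpha$. Take $Z$ and $T_z$ as in Theorem 6, but with $R=q$. For $1\le t\le2qm$, layer $t$ places sites on a punctured $q$-net of $V_z$ if $t\in T_z$, and on a punctured 1-net otherwise. There are $O(m|Z|)=O(|Z|\log|Z|)$ sites.

Give the sites of layer $t$ weight $W^t$, where $W\ge q$ exceeds every distance between a site and a point of $S$. Let $j_t$ be one more than the number of sites in earlier layers, and put $f_z=\sum_{t\in T_z}W^{-t}r_{j_t}$.

For $t\in T_z$, all sites in layers $t$ and above have weighted distance at least $qW^t$ from $c_z$. Hence $f_z(c_z)\ge qm$.

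On $V_{z'}$, all sites in earlier layers have weighted distance at most $W^t$. So $r_{j_t}\le2qW^t$ if $t\in T_{z'}$, and $r_{j_t}\le2W^t$ otherwise. For $z'\ne z$, (8) gives $|T_z\cap T_{z'}|<7m/q$. Therefore $f_z<16m<qm/\alpha$ outside $V_z$. Choose $m$ as large as $n$ permits, and add distant sites if necessary. □

## 6. The algorithm

The proofs in Section 3 use nets only through their covering and packing estimates. The vertices of sufficiently fine regular subdivisions of the triangles of $S$ can therefore replace the nets that must be computed. For equally weighted sites this gives the following procedure.

**Step 1.** Construct $G$ and sort the distances from each of its points to the sites.

**Step 2.** Form the $\ell$-cells and select a set $C$, as in Theorem 2 if $\alpha>2$ and as in Theorem 4 if $1<\alpha\le2$. Store the sorted distances of the selected points.

**Step 3.** When a criterion $k$ is given, return the point of $C$ with the largest value of $f_k$.

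For a fixed polygon, norm and $\alpha$, Step 2 examines $O(n)$ pairs consisting of a cell and a rounded vector or signature. Steps 1 and 2 thus take polynomially many real arithmetic operations and norm evaluations, and they do not involve $k$. Each criterion is then answered within the factor $\alpha$ in $O(n|C|)$ operations.
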